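\documentclass[11pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\arccot}{arccot}

\title{A sharp frequency limit for inhibitory rhythms in quadratic
integrate-and-fire networks with instantaneous pulses of arbitrary shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a network of pulse-coupled neurons oscillates depends on the shape of
its pulses. So far this dependence has been studied by bifurcation analysis of
particular pulse families. We treat all non-negative pulses, and oscillations
of any amplitude, in the exact firing rate and voltage equations of globally
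and instantaneously coupled quadratic integrate-and-fire neurons with drive
$I_0$ and Cauchy--Lorentz heterogeneity or noise of width $\gamma$. To each
pulse shape $p$ we assign an explicit index $\sigma(p)$. We prove that, for
inhibition of any strength, the frequency $f$ of every periodic solution obeys
$(\pi f)^2<I_0-\sigma(p)\gamma$, with time in units of the membrane time
constant. Conversely, every such frequency belongs to a periodic solution, not
necessarily stable, once the strength, voltage position and voltage scale of
the pulse are chosen suitably. At strong drive the index is also sharp for
stable oscillations. The smallest possible index is $\sqrt3$, so no pulse makes
an inhibitory network oscillate if at least one sixth of its uncoupled neurons
are subthreshold. Excitation is subject to no such limit. For a fixed pulse
that vanishes at the saddle-node voltage, we show that inhibition generates
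oscillations for some parameters if and only if part of the pulse is emitted
after the spike. The frequency bound follows from a Riccati inequality for
pairs of points on an orbit.
\end{abstract}

\section{Introduction}

Networks of inhibitory neurons can generate fast rhythms on their own. These
rhythms depend on the timing of synaptic transmission
\citep{vV1994,Ermentrout1996}, and they are easily destroyed by differences
between the cells \citep{WB1996}. One would therefore like to know which
synapses produce a rhythm, how fast the rhythm can be, and how much
heterogeneity it survives.

For quadratic integrate-and-fire (QIF) neurons, and for the equivalent
$\theta$-neurons, these questions can be posed exactly. With Cauchy--Lorentz
heterogeneity or Cauchy noise, an infinite, globally coupled network is
described asymptotically by two differential equations for the firing rate $R$
and the mean voltage $V$, the RV dynamics \citep{Luke2013,MPR2015,PCP2023}. An
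instantaneous synapse enters them through a pulse $p(v)$, the output of a
neuron whose voltage is $v$.

\subsection{The shape problem for $\theta$- and QIF neurons}

Infinitely narrow pulses emitted at the spike, or $\delta$-spikes, do not
generate oscillations \citep{MPR2015,Juttner2021}. Broad symmetric pulses do so
under inhibition \citep{Luke2013}, and square pulses that end at the spike do
so under excitation \citep{RP2016}. \citet{Pietras2023} brought these
observations together. He showed that a Hopf bifurcation requires the synaptic
input to increase with $V$, and he computed phase diagrams for a
three-parameter family of skewed and shifted pulses. They suggest that late
pulses favor inhibition, that early pulses favor excitation, and that symmetric
pulses synchronize poorly.

A general answer meets two obstacles. Pulse shapes form an
infinite-dimensional set, and no single family shows what the best of them can
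do. Moreover, a Hopf analysis detects only small oscillations, whereas the
known phase diagrams also contain homoclinic bifurcations and folds of cycles.

\subsection{Synopsis \& outline}

In Section~\ref{sec:pulses} we admit any non-negative measure as a pulse and
define its index $\sigma(p)$. The index does not change when the pulse is
amplified, or shifted or stretched along the voltage axis. Our main result,
Theorem~\ref{thm:main}, states that these three operations produce, under
inhibition, periodic solutions of the RV dynamics with exactly the frequencies
\[
 0<f<\tfrac1\pi\sqrt{I_0-\sigma(p)\gamma},
\]
and with none if $I_0\le\sigma(p)\gamma$. One number thus fixes both the top
speed of a pulse shape and its tolerance of heterogeneity. The theorem also
identifies the shapes that oscillate under excitation.
Section~\ref{sec:indices} evaluates the index for the pulses in common use. In
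Section~\ref{sec:fixed} we keep the pulse at a fixed position and ask which
sign of coupling can make the network oscillate (Theorem~\ref{thm:fixed}).
Section~\ref{sec:discussion} reviews earlier approaches and compares pulses
with synaptic kinetics and delays. The theorems are proved in
Appendices~\ref{app:upper}--\ref{app:fixed}.

\section{Pulses of arbitrary shape}\label{sec:pulses}

\subsection{The RV dynamics with a general pulse}

We measure time in units of the membrane time constant $\tau_m$. The neurons
obey $\dot v_j=v_j^2+I_0+\gamma\eta_j+JP$ and are reset from $+\infty$ to
$-\infty$. The $\eta_j$ are standard Cauchy variables or Cauchy white noises,
and $P$ is the population mean of $p(v_j)$. On the Lorentzian manifold the
voltages have a Cauchy--Lorentz density with center $V$ and half-width
$x=\pi\tau_mR>0$, and \citep{MPR2015,Pietras2023}
\begin{equation}\label{eq:RV}
 \dot x=\gamma+2xV,\qquad \dot V=V^2-x^2+I_0+JP(x,V).
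\end{equation}
Both theorems concern this system, always with $\gamma>0$. A \emph{collective
oscillation} is a non-constant periodic solution of \eqref{eq:RV}, stable or
not. Its frequency $f$ is the inverse of its minimal period.

A \emph{pulse} is a non-zero, finite, non-negative measure on the circle of
phases $\theta=2\arctan v$. Equivalently, it consists of a measure $p(dv)\ge0$
on $\mathbb R$ with $\int p(dv)/(1+v^2)<\infty$ and a $\delta$-spike of weight
$\beta\ge0$, not both zero. Its mean activity is
\begin{equation}\label{eq:P}
 P(x,V)=\beta x+\frac1\pi\int_{\mathbb R}\frac{x\,p(dv)}{x^2+(V-v)^2}.
\end{equation}
An ordinary pulse function has $p(dv)=p(v)\,dv$ and $\beta=0$. Mass at $v>0$ is
emitted before the spike, and mass at $v<0$ after it.

The function $P$ is positive and harmonic, hence analytic. The term $\beta x$
and each kernel in \eqref{eq:P} have a logarithmic gradient of length $1/x$.
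This gives Harnack's inequality
\begin{equation}\label{eq:harnack}
 x\sqrt{P_x^2+P_V^2}\le P,
\end{equation}
where subscripts denote partial derivatives. As $x\to0$, $P(x,V)\,dV$ converges
vaguely to $p$. Therefore $P_V\ge0$ everywhere if and only if $p$ has a
non-decreasing density on $\mathbb R$. We then call the pulse
\emph{non-decreasing}, whatever the value of $\beta$. \emph{Non-increasing}
pulses are defined in the same way.

\subsection{The index of a pulse shape}

The \emph{copies} of $p$ are the pulses $p((v-a)/k)$ with $a\in\mathbb R$ and
$k>0$, that is, the pulses with mean activity
\[
 P^{a,k}(x,V)=P\big(x/k,(V-a)/k\big).
\]
For a sigmoidal pulse, $a$ and $k$ are the usual threshold and steepness
parameters. We define the \emph{index} of $p$ by
\begin{equation}\label{eq:index}
 \sigma(p)=\inf_{\{P_V<0\}}\Sigma,\qquad
 \Sigma(x,V)=\frac{2P-xP_x}{-xP_V},
\end{equation}
with $\inf\emptyset=\infty$. All copies and positive multiples of $p$ have the
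same index.

By \eqref{eq:harnack} we have $2P-xP_x\ge P>0$. Hence $\sigma(p)$ is the
supremum of all $\sigma>0$ such that
\begin{equation}\label{eq:mono}
 2P-xP_x+\sigma xP_V\ge0\quad\text{everywhere}.
\end{equation}
Condition \eqref{eq:mono} says that $P/x^2$ does not increase with $x$ along
the lines $V+\sigma x=\text{const}$. The vector $(-1,\sqrt3)$ has length $2$,
so \eqref{eq:harnack} also gives
\begin{equation}\label{eq:sqrt3}
 \sigma(p)\ge\sqrt3\quad\text{for every pulse.}
\end{equation}

\section{The collective oscillations a pulse can generate}

\subsection{The frequency law}

\begin{theorem}\label{thm:main}
Let $p$ be any pulse, $\gamma>0$ and $I_0\in\mathbb R$.
\begin{enumerate}
\item[(a)] For every $J<0$, every collective oscillation of \eqref{eq:RV}
satisfies
\begin{equation}\label{eq:law}
 (\pi f)^2<I_0-\sigma(p)\gamma .
\end{equation}
If $I_0\le\sigma(p)\gamma$, there is none, and every solution that remains in a
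compact subset of $\{x>0\}$ converges to an equilibrium. When the pulse is a
bounded function, all solutions remain in such a subset.
\item[(b)] Every $f>0$ that satisfies \eqref{eq:law} is the frequency of a
collective oscillation for some copy of $p$ and some $J<0$.
\item[(c)] Let $\sigma'>\sigma(p)$. If $I_0/\gamma$ is large enough, then some
copy of $p$ and some $J<0$ give an asymptotically stable limit cycle with
$(\pi f)^2>I_0-\sigma'\gamma$.
\item[(d)] If $p$ is non-increasing, no copy of $p$ generates a collective
oscillation with $J>0$. Otherwise, for any given $I_0$ and $\gamma$, every
sufficiently large $f$ occurs for some copy of $p$ and some $J>0$.
\end{enumerate}
\end{theorem}

The proof is given in Appendices~\ref{app:upper} and \ref{app:sharp}. For (a)
we join pairs of points on an orbit by segments of the lines
$V+\sigma x=\text{const}$. A rational function $\Lambda$ of the two endpoints
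satisfies $d\Lambda/d\tau>-\Lambda^2-\Omega^2$ whenever
$\Omega^2\ge I_0-\sigma\gamma$, where $\tau$ is the travel time between the
endpoints. On a closed orbit $\Lambda$ has to pass from $+\infty$ to $-\infty$,
and this takes longer than $\pi/\Omega$.

An uncoupled, noiseless neuron with input $I_0>0$ fires at frequency
$\sqrt{I_0}/\pi$. The index is thus the least amount of drive that the rhythm
loses per unit of heterogeneity. Optimizing over all shapes gives a universal
limit.

\begin{corollary}\label{cor}
For every pulse and every $J<0$, every collective oscillation of \eqref{eq:RV}
satisfies
\[
 (\pi f)^2<I_0-\sqrt3\,\gamma .
\]
Each such $f>0$ is realized by a Dirac pulse emitted at a finite voltage. If
$I_0\ge4\gamma$, these pulses give asymptotically stable limit cycles whose
frequencies are arbitrarily close to the bound.
\end{corollary}

\begin{remark}
For quenched heterogeneity, the fraction of neurons that are silent without
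coupling is $\pi^{-1}\arccot(I_0/\gamma)$, with $\arccot$ taking values in
$(0,\pi)$. It equals $1/6$ at $I_0=\sqrt3\gamma$. So some inhibitory pulse
generates a collective oscillation if and only if fewer than one sixth of the
neurons are subthreshold.
\end{remark}

\begin{remark}\label{rem:stable}
Part (b) makes no claim about stability. The cycles constructed in
Appendix~\ref{app:sharp} for the optimal Dirac pulse are in fact unstable when
$I_0/\gamma$ is close to $\sqrt3$. The infimum of the ratios $I_0/\gamma$ that
allow a \emph{stable} inhibitory rhythm lies between $\sqrt3$ and $4$. We do
not determine it.
\end{remark}

\subsection{Indices of common pulses}\label{sec:indices}

\paragraph{$\delta$-spikes and sigmoids.}
The index is infinite exactly for the non-decreasing pulses. They include the
$\delta$-spike, increasing sigmoids and the square pulse of \citet{RP2016}.

\paragraph{Rectified-Poisson pulses.}
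The symmetric pulses $2(1-r)v^2/[(1+r)^2+(1-r)^2v^2]$ with $|r|<1$
\citep{Gallego2017,Pietras2023} are multiples of copies of $v^2/(1+v^2)$. Their
index is therefore independent of the width parameter $r$. For this function
$P=1-(1+x)/[(1+x)^2+V^2]$, and $P_V<0$ exactly when $V<0$. With $V=-t(1+x)$,
\[
 2t\,\Sigma=2(1+t^2)\Big[1+x+\frac{t^2(1+x)^2}{x}\Big]+t^2-1 .
\]
The minimum of the bracket over $x$ is $(t+\sqrt{1+t^2})^2$, so
\[
 \sigma=\min_{t>0}\frac{2(1+t^2)(t+\sqrt{1+t^2})^2+t^2-1}{2t}\approx5.045 .
\]

\paragraph{Pulses that peak at the spike.}
The square pulse $\mathbf 1_{\{v<0\}}$ starts at the spike. It has
$P=\vartheta/\pi$ with $\vartheta=\arg(V+ix)$, whence
\[
 \sigma=\min_{0<\vartheta<\pi}
 \frac{2\vartheta-\sin\vartheta\cos\vartheta}{\sin^2\vartheta}\approx2.133 .
\]
Every non-negative, non-increasing function is a mixture of a constant and of
copies of this pulse, and \eqref{eq:mono} is linear in $P$. This value is
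therefore a lower bound for the index of any sum of a non-increasing and a
non-decreasing pulse. Examples are the unimodal pulses with their peak at the
spike, and the double sigmoids of \citet{Pietras2023}.

\paragraph{Shifted Dirac pulses.}
For an atom at $v=a$ and $t=(V-a)/x>0$ one finds $\Sigma=(t^2+3)/(2t)$. Thus
$\sigma=\sqrt3$, attained at $t=\sqrt3$.

\medskip
The critical ratios $\gamma/I_0=1/\sigma$ of these four types are
$0$, $0.198$, $0.469$ and $0.577$, to three decimals. This puts a number on the
poor performance of symmetric pulses reported by \citet{Pietras2023}.

\subsection{Pulses at a fixed position}\label{sec:fixed}

Theorem~\ref{thm:main}(a) applies to each individual pulse, but its converse
moves the pulse along the voltage axis. We now fix the pulse and vary only
$\gamma$, $I_0$ and $J$. We say that $p$ \emph{vanishes at} $v_0$ if
$p([v_0-\varepsilon,v_0+\varepsilon])=o(\varepsilon)$ as $\varepsilon\to0$. For
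a continuous pulse function this means $p(v_0)=0$.

\begin{theorem}\label{thm:fixed}
Let $p$ be a pulse.
\begin{enumerate}
\item[(a)] If $p((-\infty,0))=0$, then \eqref{eq:RV} has no collective
oscillation with $J<0$. If $p$ vanishes at some $v_0\le0$ and
$p((-\infty,v_0))>0$, then it has one for some $\gamma$, $I_0$ and $J<0$.
\item[(b)] Let $p$ have a density on $\mathbb R$. If the density is
non-increasing on $(-\infty,0]$ and $p(v)\le p(-v)$ for all $v>0$, then
\eqref{eq:RV} has no collective oscillation with $J>0$. If $p(v)\ge p(-v)$ for
all $v>0$, strictly on a set of positive measure, then it has one for some
$\gamma$, $I_0$ and $J>0$.
\end{enumerate}
In particular, a pulse that vanishes at the saddle-node voltage $v=0$ can
generate inhibitory oscillations if and only if part of it is emitted after the
spike.
\end{theorem}

The proof is given in Appendix~\ref{app:fixed}. By (b), excitation never
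generates oscillations with Rectified-Poisson pulses, nor with the pulses
$(1-\cos\theta)^m$ of the $\theta$-neuron literature.

Part (a) shows that the mean of the pulse does not decide whether inhibitory
oscillations are possible. \citet[Section~4.4]{Pietras2023} considers three
left-skewed pulses and finds only excitatory oscillations. For the advanced
Dirac pulse and the square pulse, (a) confirms this for all parameters. The
smooth left-skewed pulse, however, vanishes at one negative voltage and is
positive elsewhere. It therefore also generates inhibitory oscillations, though
the theorem does not bound the coupling that this requires.

\section{Discussion}\label{sec:discussion}

\subsection{Previous approaches}

Averaging a pulse against the Lorentzian density, as in \eqref{eq:P}, was used
by \citet{RP2016} and discussed for general pulses by \citet{Pietras2023}. The
trace and determinant conditions behind our existence statements are those of
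\citet{Pietras2023}. Large oscillations with symmetric pulses were followed by
numerical continuation in \citet{Luke2013} and \citet{Juttner2021}. For the
related Winfree model, \citet{PM2014} and \citet{Gallego2017} studied how the
width of particular pulses affects the tolerance of heterogeneity.

The classical lower bound on periods is $2\pi/L$ for an $L$-Lipschitz vector
field \citep{Yorke1969}, and \citet{PG2025} obtain sharper bounds from
Wirtinger's inequality and auxiliary functions. The fields \eqref{eq:RV} have
no Lipschitz bound that is uniform in $J$ and $p$. Our proof relies on the
one-sided condition \eqref{eq:mono} instead. It is a Sturm comparison with a
Pr\"ufer angle, applied to pairs of points in the spirit of the two-point
maximum principles of \citet{Huisken1998} and \citet{AC2011}. The reflection
argument in Appendix~\ref{app:fixed} is a familiar tool for Li\'enard
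equations.

\subsection{Can kinetics or delays do better than pulses?}

With $\delta$-spikes and first-order synaptic kinetics, inhibitory Hopf
bifurcations disappear for $\gamma/I_0>0.1453\ldots$ \citep{Devalle2017}. The
Hopf boundaries for a fixed delay were computed by \citet{Devalle2018}. At the
onset of oscillations, the best linear synapse turns out to have the same limit
as the best pulse.

\begin{proposition}\label{prop}
Replace $P$ in \eqref{eq:RV} by $\int_{[0,\infty)}x(t-t')\,\mu(dt')$, where
$\mu$ is a probability measure, and let $J<0$. Every root $i\omega$,
$\omega\in\mathbb R$, of the characteristic equation of an equilibrium
satisfies $\omega^2/4\le I_0-\sqrt3\gamma$. If $I_0>\sqrt3\gamma$, equality
holds for a suitable $J$ and a suitable fixed delay.
\end{proposition}

\begin{proof}
Write the equilibrium as $(x,-n)$ and put $U=-Jx$. Then $2xn=\gamma$ and
$x^2-n^2=I_0-U$. The characteristic equation is
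\[
 (\lambda+2n)^2+4x^2=-2U\int e^{-\lambda t}\mu(dt).
\]
Take moduli at $\lambda=i\omega$ and put $E=\omega^2/4-I_0+U$. This gives
$E^2+\gamma^2\le U^2/4$, so
\[
 \omega^2/4-I_0=E-U\le E-2\sqrt{E^2+\gamma^2}\le-\sqrt3\gamma .
\]
For $U=4\gamma/\sqrt3$ and $E=\gamma/\sqrt3$ the left side of the
characteristic equation has modulus $2U$, and a fixed delay can be chosen to
match its phase.
\end{proof}

\section{Conclusions \& Outlook}

In the RV dynamics with instantaneous coupling, the index of a pulse shape
determines which frequencies that shape can generate through inhibition, and up
to which level of heterogeneity. No increase in coupling strength overcomes
these limits. Excitation has neither limit, provided the pulse rises somewhere
and may be placed freely on the voltage axis.

Two questions remain open here. One is the exact threshold for stable rhythms
(Remark~\ref{rem:stable}). The other is whether Proposition~\ref{prop}, which
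is a linear statement, extends to oscillations of arbitrary amplitude. We make
no claim about heterogeneity or noise that is not of Cauchy type.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

Let $J<0$. Put $\sigma=\sigma(p)$ if the index is finite. Otherwise take any
$\sigma>0$ with $\sigma\gamma\ge I_0$. In both cases \eqref{eq:mono} holds. Set
$\Delta=I_0-\sigma\gamma$.

\medskip\noindent\emph{Step 1: Coordinates.}
Let $u=V+\sigma x$, $z=1/x$ and $q=q(u)=\sqrt{u^2+2\sigma\gamma}$. Then
\eqref{eq:RV} becomes
\begin{equation}\label{eq:uz}
 \dot z=Z(u,z):=2\sigma-2uz-\gamma z^2,\qquad
 \dot u=q^2+\Delta-(1+\sigma^2)x^2+JP .
\end{equation}
On a line $u=\text{const}$, the positive analytic function $Pz^2$ is
non-decreasing in $z$ by \eqref{eq:mono}. It tends to $0$ as $z\to0$, because
\eqref{eq:P} gives $P=O(x)$ as $x\to\infty$ along the line. So it is strictly
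increasing.

Fix $\Omega\ge0$ with $\Omega^2\ge\Delta$, and let $K=q^2+\Omega^2>0$. On each
such line,
\begin{equation}\label{eq:incr}
 z^2(K-\dot u)=1+\sigma^2+|J|Pz^2+(\Omega^2-\Delta)z^2
 \quad\text{increases strictly with }z.
\end{equation}
Also, $\dot u$ is analytic on the line and tends to $-\infty$ as $x\to\infty$,
so it vanishes on no segment. Hence $u(t)$ is a non-constant analytic function
along every non-constant solution.

Consider two points $(u,z_+)$ and $(u,z_-)$ at which $\dot u=c_+>0$ and
$\dot u=-c_-<0$, respectively. We claim that
\begin{equation}\label{eq:speed}
 \frac{z_++z_-}{z_+-z_-}\Big(\frac1{c_+}+\frac1{c_-}\Big)^{-1}<K .
\end{equation}
If $z_+<z_-$, the left side is negative. If $z_+>z_-$, the Cauchy--Schwarz
inequality and \eqref{eq:incr} give
\[
 (z_++z_-)^2\Big(\frac1{c_+}+\frac1{c_-}\Big)^{-1}
 \le c_+z_+^2+c_-z_-^2<K(z_+^2-z_-^2).
\]

\medskip\noindent\emph{Step 2: A Riccati inequality for pairs of points.}
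For $z_1\ne z_2$ define
\begin{equation}\label{eq:Lambda}
 \Lambda(u;z_1,z_2)=\frac{2\sigma-u(z_1+z_2)-\gamma z_1z_2}{z_2-z_1}.
\end{equation}
It changes sign when the two points are exchanged. With $d=z_2-z_1$,
$Z_j=Z(u,z_j)$ and $\zeta_j=u+\gamma z_j$, it can be written as
\begin{equation}\label{eq:forms}
 \Lambda=\frac{Z_1}{d}-\zeta_1=\frac{Z_2}{d}+\zeta_2
 =\frac{q^2-\zeta_1\zeta_2}{\zeta_2-\zeta_1}.
\end{equation}
It follows that
\[
 \partial_{z_2}\Lambda=-\frac{Z_1}{d^2},\qquad
 \partial_{z_1}\Lambda=\frac{Z_2}{d^2},\qquad
 \partial_u\Lambda=-\frac{z_1+z_2}{d},
\]
and $Z_1Z_2/d^2=(\Lambda+\zeta_1)(\Lambda-\zeta_2)=\Lambda^2-q^2$.

Now let the two points move along solutions of \eqref{eq:uz}, with times $t_1$
and $t_2$ adjusted so that they keep a common value of $u$. The two solutions
may be different. Assume that $\dot u$ has opposite non-zero signs at the two
points. Then $\tau=t_2-t_1$ can serve as the parameter, and
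\[
 \frac{d\Lambda}{d\tau}=q^2-\Lambda^2-\frac{z_1+z_2}{z_2-z_1}\,\frac{du}{d\tau},
 \qquad
 \frac{du}{d\tau}=\Big(\frac1{\dot u(t_2)}-\frac1{\dot u(t_1)}\Big)^{-1}.
\]
Whichever point has $\dot u>0$, the term subtracted last is the left side of
\eqref{eq:speed}. Therefore
\begin{equation}\label{eq:riccati}
 \frac{d\Lambda}{d\tau}>-\Lambda^2-\Omega^2 .
\end{equation}
For $\Omega>0$ introduce the angle $\Theta=\arccot(\Lambda/\Omega)\in(0,\pi)$.
Then \eqref{eq:riccati} reads
\begin{equation}\label{eq:angle}
 d\Theta/d\tau<\Omega .
\end{equation}

\medskip\noindent\emph{Step 3: A triangle inequality.}
An orbit may meet a line $u=\text{const}$ more than twice. Take three distinct
points on the line, in any order, and write
$\Lambda_{ij}=\Lambda(u;z_i,z_j)$. The last form in \eqref{eq:forms} gives the
addition law of the hyperbolic cotangent,
\[
 \Lambda_{13}(\Lambda_{12}+\Lambda_{23})=\Lambda_{12}\Lambda_{23}+q^2 .
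\]
If $\Theta_{12}+\Theta_{23}<\pi$, then $\Lambda_{12}+\Lambda_{23}>0$ and
\[
 \Lambda_{13}>\frac{\Lambda_{12}\Lambda_{23}-\Omega^2}{\Lambda_{12}+\Lambda_{23}}
 =\Omega\cot(\Theta_{12}+\Theta_{23}).
\]
Since $\Theta_{13}<\pi$, we obtain in all cases
\begin{equation}\label{eq:triangle}
 \Theta_{13}\le\Theta_{12}+\Theta_{23}.
\end{equation}

\medskip\noindent\emph{Step 4: Chords.}
A \emph{chord} of a non-constant solution is a pair of times $t_1<t_2$ such
that $u(t_1)=u(t_2)$ and the solution is injective on $[t_1,t_2]$. Its duration
is $\tau=t_2-t_1$. We evaluate $\Lambda$ and $\Theta$ at $z_j=z(t_j)$.

Suppose that a sequence of chords shrinks to a time $t_0$. Then
$\dot u(t_0)=0$, so $\dot z(t_0)\ne0$. Both $d/\tau$ and the numerator of
\eqref{eq:Lambda} tend to $\dot z(t_0)$. Thus
\begin{equation}\label{eq:short}
 \tau\Lambda\to1,\qquad \Theta/\tau\to\Omega .
\end{equation}

\begin{lemma}\label{lem:chord}
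If $\Omega>0$ and $\Omega^2\ge\Delta$, every chord satisfies
$\Theta\le\Omega\tau$.
\end{lemma}

\begin{proof}
Fix $\Omega'>\Omega$ and a compact time interval on which the solution is
injective. Call a chord in this interval \emph{bad} if $\Theta\ge\Omega'\tau$.
Suppose that bad chords exist. By \eqref{eq:short} and compactness, one of
them, $(t_1,t_2)$, has minimal duration.

The function $u(t)-u(t_1)$ has no zero in $(t_1,t_2)$. Such a zero would split
the chord into two shorter ones, and one of these would be bad by
\eqref{eq:triangle}. Since $u(t)$ is analytic, $\dot u$ therefore has opposite
non-zero signs just after $t_1$ and just before $t_2$. So our chord is the
limit of a smooth family of shorter chords to which \eqref{eq:angle} applies.
Along this family $\Theta-\Omega'\tau$ decreases with $\tau$. The shorter
chords are then bad as well, a contradiction. Finally let
$\Omega'\downarrow\Omega$.
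\end{proof}

\noindent\emph{Step 5: The period.}
Take a collective oscillation of minimal period $T$, and let $u$ be maximal at
time $t_0$. Each slightly lower value of $u$ is taken at two nearby times
$t_-<t_0<t_+$, with $\dot u(t_-)>0>\dot u(t_+)$. The chord $(t_+,t_-+T)$ has
the same endpoints as the short chord $(t_-,t_+)$, in reverse order. As
$t_\pm\to t_0$, its duration increases to $T$, and \eqref{eq:short} shows that
$\Lambda\to-\infty$ and $\Theta\to\pi$.

Along this family, $\Theta-\Omega\tau$ is non-positive by Lemma~\ref{lem:chord}
and strictly decreasing by \eqref{eq:angle}. Hence $\pi<\Omega T$ for every
$\Omega>0$ with $\Omega^2\ge\Delta$. This is impossible if $\Delta\le0$. If
$\Delta>0$, the choice $\Omega=\sqrt\Delta$ gives \eqref{eq:law}.

\medskip\noindent\emph{Step 6: Convergence.}
Let $\Delta\le0$. Consider a non-constant solution that stays in a compact
subset of $\{x>0\}$, with $\omega$-limit set $L$. It is injective by Step 5.
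Letting $\Omega\to0$ in Lemma~\ref{lem:chord} shows that $\Lambda\ge1/\tau>0$
on all of its chords.

Equilibria are isolated, because $\dot V$ is analytic on the curve $\dot x=0$
and tends to $-\infty$ there as $x\to\infty$. By the Poincar\'e--Bendixson
theorem, the connected set $L$ consists of finitely many equilibria and at most
countably many other orbits \citep[Chapter~VII]{Hartman1964}.

Suppose that $L$ is not a single point. Then $u(L)$ is a non-degenerate
interval, and $u$ takes only countably many values on $L\cap\{\dot u=0\}$.
Choose another value $u_0$ in the interior of $u(L)$. The solution crosses
$u=u_0$ in both directions at arbitrarily late times. So $L$ contains two
points on this line, one with $\dot u>0$ and one with $\dot u<0$.

The orbits through these points lie in $L$ and meet each nearby line in points
$z_+(u)$ and $z_-(u)$. By transversality, each of these is a limit of
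arbitrarily late crossings of that line by our solution. Passing to the limit
along chords, in both temporal orders, gives $\Lambda(u;z_+,z_-)\ge0$ and
$\Lambda(u;z_-,z_+)\ge0$. Thus $\Lambda(u;z_+(u),z_-(u))=0$ for all $u$ near
$u_0$. This contradicts \eqref{eq:riccati} with $\Omega=0$. Hence $L$ is a
single equilibrium.

It remains to check the compactness claim for a bounded pulse function. Then
$I(t)=I_0+JP$ is bounded, and $w=V+ix$ solves $\dot w=w^2+I(t)+i\gamma$. On an
interval $[t,t+1]$ write $w=-\dot\psi/\psi$, where
$\ddot\psi+(I+i\gamma)\psi=0$ and $|\psi(t)|^2+|\dot\psi(t)|^2=1$. On this
interval $\psi$, $\dot\psi$ and $\ddot\psi$ are bounded uniformly in $t$.
Consequently $\int_t^{t+1}|\psi|^2$ has a uniform positive lower bound. Since
$\frac{d}{dt}(x|\psi|^2)=\gamma|\psi|^2$, so does
$x|\psi|^2=-\operatorname{Im}(\dot\psi\bar\psi)$ at time $t+1$. This bounds $x$
and $|\psi|$ from below, and hence $|w|$ from above, at time $t+1$. \qed

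\section{Proofs of Theorem~\ref{thm:main}(b)--(d) and Corollary~\ref{cor}}
\label{app:sharp}

Write $n=\gamma/(2x)$, so that equilibria have the form $(x,-n)$. The Jacobian
of \eqref{eq:RV} at an equilibrium satisfies
\begin{equation}\label{eq:jac}
 \operatorname{tr}=JP_V-4n,\qquad
 \det=4(x^2-n^2)-2xJP_x\quad\text{when }\operatorname{tr}=0 .
\end{equation}
We use Hopf's theorem in the following form \citep{MM1976}. Suppose that the
trace crosses zero with non-zero speed along a smooth family of planar
equilibria, at a point where $\det=\omega^2>0$. Then there are periodic orbits
of every small amplitude. Their parameter values and periods depend
continuously on the amplitude and on any further parameters, and they tend to
the critical value and to $2\pi/\omega$. The orbits are asymptotically stable
if the first Lyapunov coefficient is negative, and unstable if it is positive.

\medskip\noindent\emph{Step 1: A bifurcation for each value of $\Sigma$.}
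Fix a point $(x_0,V_0)$ with $P_V\ne0$. Let $P_0$, $A$ and $B$ be the values of
$P$, $xP_V$ and $xP_x$ there, so that $\Sigma=(B-2P_0)/A$. Keep $I_0$ and
$\gamma$ fixed, and for $x>0$ put
\[
 k=x/x_0,\qquad a=-n-kV_0,\qquad J=(x^2-n^2-I_0)/P_0 .
\]
At $(x,-n)$ the function $P^{a,k}$ has the value $P_0$, the $V$-derivative
$A/x$ and the $x$-derivative $B/x$. So this point is an equilibrium for the
corresponding copy of $p$, and its trace is $(JA-2\gamma)/x$.

As $x$ runs through $(0,\infty)$, $J$ runs through $\mathbb R$ with positive
derivative. The trace therefore crosses zero with non-zero speed at
$J=2\gamma/A$. This coupling has the sign of $P_V(x_0,V_0)$. At the crossing,
\eqref{eq:jac} gives
\begin{equation}\label{eq:det}
 \det=4(I_0+JP_0)-2JB=4\big[I_0-\gamma\Sigma(x_0,V_0)\big].
\end{equation}
If this is positive, we have a Hopf bifurcation whose frequency satisfies
$(\pi f)^2=I_0-\gamma\Sigma(x_0,V_0)$.

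\medskip\noindent\emph{Step 2: Parts (b) and (d).}
On the line $x=x_0$, take the maximal interval around $V_0$ on which
$P_V\neq0$. The infimum of $|P_V|/P$ over this interval is zero. This is clear
if the interval has a finite endpoint. Otherwise a positive infimum would make
$P$ grow exponentially in one direction, whereas \eqref{eq:P} gives
$P=O(V^2)$. Now $|\Sigma|\ge P/(x|P_V|)$, and $\Sigma$ has the sign of $-P_V$.
So on this interval $\Sigma$ is unbounded above if $P_V<0$, and unbounded below
if $P_V>0$.

Given $f>0$, let $\Sigma_f=[I_0-(\pi f)^2]/\gamma$. In case (b) we have
$\Sigma_f>\sigma(p)$, so we can start from a point with $P_V<0$ and
$\Sigma<\Sigma_f$. In case (d), if $p$ is not non-increasing, we start from a
point with $P_V>0$. There $\Sigma>\Sigma_f$ for all large $f$.

In either case the interval contains a compact segment on which
$\Sigma<I_0/\gamma$ and at whose ends $\Sigma-\Sigma_f$ has opposite signs.
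Step 1 gives a Hopf bifurcation for each point of the segment. The orbits of a
fixed small amplitude form a continuous family over the segment, and their
frequencies at its ends lie on opposite sides of $f$. One of these orbits has
frequency $f$.

If $p$ is non-increasing, so are its copies. For $J>0$, the vector field
\eqref{eq:RV} divided by $x^2$ then has divergence $-2\gamma/x^3+JP_V/x^2<0$.
Dulac's criterion excludes periodic orbits.

\medskip\noindent\emph{Step 3: Part (c).}
Write $Q(x,V)$ for the synaptic input. In the variables $s=\log x$ and
$y=V+n$, the system becomes
\begin{equation}\label{eq:sy}
 \dot s=2y,\qquad
 \dot y=F(s,y):=y^2-4ny+n^2-x^2+I_0+Q(x,y-n).
\end{equation}
By formula (3.4.11) of \citet{GH1983}, the first Lyapunov coefficient of such a
system has the sign of
\[
 \ell=F_{ssy}+\frac{\omega^2}{4}F_{yyy}
 +F_{sy}\Big(\frac{2F_{ss}}{\omega^2}+\frac{F_{yy}}2\Big).
\]
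Apply Step 1 at a point with $P_V<0$ and $\Sigma<\sigma'$. The system is
invariant under multiplying $x,V,a,k,1/t$ by a constant and $\gamma,I_0,J$ by
its square. We may therefore assume that $x=1$ at the bifurcation. Then
$\gamma=2n$, $J=4n/A$ and
\begin{equation}\label{eq:ratio}
 \frac{I_0}{\gamma}=\frac{1-n^2}{2n}-\frac{2P_0}{A}.
\end{equation}
Thus $n\to0$ as $I_0/\gamma\to\infty$, and all derivatives of $Q$ at the
equilibrium are $O(n)$. Up to errors $O(n)$ we have $\omega^2=4$, $F_{ss}=-4$
and $F_{yy}=2$. Up to errors $O(n^2)$ we have
\[
 F_{ssy}=-4n+Q_{xV}+Q_{xxV},\qquad F_{yyy}=Q_{VVV},\qquad F_{sy}=4n+Q_{xV}.
\]
Since $Q$ is harmonic, $Q_{xxV}+Q_{VVV}=0$. Hence $\ell=-8n+O(n^2)$, which is
negative for small $n$. The small cycles are then stable, and by \eqref{eq:det}
they satisfy $(\pi f)^2>I_0-\sigma'\gamma$. This completes the proof of
Theorem~\ref{thm:main}.

\medskip\noindent\emph{Step 4: Corollary~\ref{cor}.}
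The first two statements follow from \eqref{eq:sqrt3}, from
Theorem~\ref{thm:main}(a,b) and from the index of a Dirac pulse. For the third,
apply Step 1 to a Dirac pulse at a point where $\Sigma=\sqrt3$. With the
normalization of Step 3,
\[
 Q=-\frac{32n}{\sqrt3}\,\frac{x}{x^2+(V-a)^2},\qquad a=-n-\sqrt3,
\]
where $n$ now denotes its constant value at the equilibrium. Differentiating
\eqref{eq:sy} gives
\begin{align*}
 \tfrac14\omega^2&=1+\tfrac{2}{\sqrt3}n-n^2, &
 F_{yy}&=2-\tfrac{8}{\sqrt3}n, &
 F_{ss}&=-4+\tfrac{4}{\sqrt3}n-\tfrac{8}{\sqrt3}n^3,\\
 F_{sy}&=4n-\tfrac{8}{\sqrt3}n^2, &
 F_{yyy}&=6n, &
 F_{ssy}&=-10n+\tfrac{20}{\sqrt3}n^2+6n^3,
\end{align*}
and therefore
\[
 \frac{\omega^2\ell}{16n}=-2+\frac{8n}{\sqrt3}+\frac{8n^2}{3}-\frac{2n^3}{3\sqrt3}.
\]
Here \eqref{eq:ratio} reads $I_0/\gamma=(1-n^2)/(2n)+4/\sqrt3$. If
$I_0\ge4\gamma$, then $n<1/3$ and $\ell<0$, as required. As
$I_0/\gamma\downarrow\sqrt3$ we have $n\uparrow\sqrt3$, and the polynomial
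tends to $12$. This gives the instability mentioned in
Remark~\ref{rem:stable}. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\noindent\emph{Step 1: Reflection.}

\begin{lemma}\label{lem:reflect}
Suppose that $Q=JP$ satisfies $Q(x,-n+y)\le Q(x,-n-y)$ for all $x,n,y>0$. Then
\eqref{eq:RV} has no collective oscillation.
\end{lemma}

\begin{proof}
In \eqref{eq:sy} the hypothesis gives $F(s,y)-F(s,-y)\le-8ny<0$ for $y>0$. A
periodic orbit meets $y=0$ only where $F\ne0$, alternately at minima and maxima
of $s$. Let $s_1,s_2,s_3$ be a minimum, the next maximum and the next minimum.
Write the two arcs between them as $y=h_+(s)$ on $[s_1,s_2]$ and $y=-h_-(s)$ on
$[s_3,s_2]$, with $h_\pm\ge0$.

Near a common endpoint on $y=0$, the arcs solve the regular equations
$ds/dh=2h/F(s,\pm h)$ with the same initial value. There $F$ has a constant
sign, so $1/F(s,h)>1/F(s,-h)$. By comparison, the upper arc has the strictly
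larger $s$ at each small $h>0$. At the endpoint $s_2$, this means that
$h_+>h_-$ just to the left of $s_2$.

Wherever $h_+=h_->0$, we have
$(h_+^2-h_-^2)'=F(s,h_+)-F(s,-h_-)<0$. So the inequality $h_+>h_-$ persists as
$s$ decreases, throughout $(\max(s_1,s_3),s_2)$. It follows that $s_3\ge s_1$.
If $s_3=s_1$, the comparison at this endpoint gives $h_+<h_-$ just to its
right, a contradiction. Successive minima therefore increase strictly, which is
impossible on a periodic orbit.
\end{proof}

If $p((-\infty,0))=0$, every kernel in \eqref{eq:P} is larger at $V=-n+y$ than
at $V=-n-y$. The lemma then applies for $J<0$. For a pulse with a density, let
$\kappa(e)=x/[\pi(x^2+e^2)]$. Then
\[
 P(x,-n+y)-P(x,-n-y)=\int_0^\infty
 \big[\kappa(y-e)-\kappa(y+e)\big]\big[p(-n+e)-p(-n-e)\big]\,de .
\]
The first bracket is positive. Under the first hypothesis of (b),
$p(-n+e)\le p(-|e-n|)\le p(-n-e)$, so the lemma applies for $J>0$. This proves
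both non-existence statements.

\medskip\noindent\emph{Step 2: Existence with excitation.}
For either existence statement it suffices to find a point $(x,-n)$ with $n>0$
at which $P_V$ has the desired sign of $J$, and at which the determinant in
\eqref{eq:jac} is positive for $J=4n/P_V$. Indeed, set $\gamma=2xn$ and
$I_0=x^2-n^2-JP$, and vary $J$. The point remains an equilibrium, and its trace
crosses zero with speed $P_V\ne0$.

Under the second hypothesis of (b),
\[
 P_V(1,0)=\frac2\pi\int_0^\infty\frac{v\,[p(v)-p(-v)]}{(1+v^2)^2}\,dv>0 .
\]
Take $x=1$ and let $n\to0$. Then $J=4n/P_V$ is positive and tends to $0$, and
the determinant tends to $4$.

\medskip\noindent\emph{Step 3: Existence with inhibition.}
On the quadrant $x>0>V$ use the coordinates $I=x^2-V^2\in\mathbb R$ and
$\gamma=-2xV>0$, and write $P=\Phi(I,\gamma)$. Thus $\Phi$ is the steady pulse
activity of a population with constant input $I$.

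If $I=-v^2$ with $v\le0$, then $|V-v|\le x$, and $x\to0$ as $\gamma\to0$. The
Poisson integral of a positive measure has non-tangential limit zero at each
point where the symmetric derivative of the measure is zero
\citep[Chapter~11]{Rudin1987}. Since $p$ vanishes at $v_0$, we get
$\Phi(-v_0^2,\gamma)\to0$ as $\gamma\to0$.

At $p$-almost every point, the symmetric derivative of $p$ is positive or
infinite \citep[Chapter~7]{Rudin1987}. Choose such a point $v_1<v_0$. Then
$\Phi(-v_1^2,\gamma)\ge p([v_1-x,v_1+x])/(5\pi x)$ stays bounded away from zero
as $\gamma\to0$. So does $\Phi(1,\gamma)$, which tends to $P(1,0)$.

For small $\gamma$, the minimum
\[
 m(\gamma)=\min_{-v_1^2\le I\le1}\Phi(I,\gamma)
\]
is therefore attained in the interior of the interval. The function $m$ is
positive, locally Lipschitz, and tends to zero with $\gamma$. Hence
$m'(\gamma)>0$ at some small $\gamma$. At a corresponding minimizer we have
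$\Phi_I=0$ and $\Phi_\gamma=m'(\gamma)>0$. With $V=-n$, the chain rule gives
\[
 P_V=-2x\Phi_\gamma<0,\qquad P_x=2n\Phi_\gamma .
\]
So $J=4n/P_V$ is negative, and \eqref{eq:jac} yields
$\det=4(x^2-n^2)+8n^2>0$. By Step 2 this completes the proof. \qed

\end{document}
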